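\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Modernized Dual Averaging is Optimal\\ Unless Its Step Sizes Oscillate Too Much}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modernized Dual Averaging (MDA) is a momentum version of dual averaging designed for neural networks. Its known non-convex rate, $O(\log T/\sqrt T)$, requires bounded iterates, bounded gradients and constant parameters. We remove these requirements and the logarithm: MDA attains the minimax rate $O(1/T+\sigma/\sqrt T)$, including under the usual warm-up and decay schedules. We then determine how much the step size may oscillate. For a slowly cycling schedule, let $\chi^2$ be the ratio of the arithmetic mean of the step sizes to their harmonic mean. The optimal rate survives when $\chi<3$. When $3<\chi<5$, the worst-case exponent drops from $1/2$ to $(5-\chi)/(7-\chi)$. When $\chi>5$, MDA can diverge on a smooth function of two variables, with exact gradients and arbitrarily small steps. SGD with momentum has no such threshold.
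\end{abstract}

\section{Introduction}

Neural networks are trained with momentum and with step sizes that change over time, so a convergence theory for an optimizer should cover both. \citet{jd} proposed MDA and found it competitive with SGD with momentum (SGD+M) and with Adam. Their experiments use warm-up, decaying step sizes and an increasing averaging parameter. Their Theorem 3.1 treats the constant step size $1/\sqrt T$ and a constant averaging parameter $c$, for $T\ge L^2/c^2$. It assumes that the stochastic gradients have bounded second moment and that the iterates stay within distance $R$ of the initial point. Its bound on the average squared gradient contains a term of order $R^2\log T/\sqrt T$, although the algorithm enforces no such radius.

In this work we give a bound with no radius and no logarithm, valid for a wide class of schedules. The bound identifies an \textit{oscillation index} $\chi$ of the schedule as the quantity that governs the rate. A matching lower bound shows that the resulting thresholds are sharp.

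\subsection*{Contributions}
\begin{itemize}
\item[--] \textit{The optimal rate for MDA}: Under smoothness and bounded variance alone, MDA converges at the rate $O(L\Delta/(cT)+\sigma\sqrt{L\Delta/T})$, where $\Delta$ is the initial gap. Step sizes up to $1/L$ are allowed for every $c$, as are warm-up, decay and an increasing averaging parameter (Theorem~\ref{thm:upper}).
\item[--] \textit{Exact exponents for oscillating schedules}: Theorems~\ref{thm:upper} and~\ref{thm:lower} give matching exponents in terms of $\chi$. If the step size varies arbitrarily within a factor $\kappa$, the optimal rate is guaranteed for $\kappa<17+12\sqrt2\approx34$ and fails for every larger $\kappa$. The gradients can diverge once $\kappa>49+20\sqrt6\approx98$.
\item[--] \textit{A separation from SGD+M}: Under the same schedules SGD+M keeps the optimal rate. The loss is therefore caused by the implicit regularization in dual averaging.
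\end{itemize}

\subsection*{Related Work}

\paragraph{Dual averaging.} The method is due to \citet{nesterov}, and \citet{ns} added primal averaging. Later descendants of MDA, such as MADGRAD \citep{madgrad} and SODA \citep{soda}, come with analyses for convex objectives.

\paragraph{Non-convex guarantees.} SGD attains the rate $O(L\Delta/T+\sigma\sqrt{L\Delta/T})$ \citep{gl}, and no first-order method does better in high dimension \citep{carmon,arjevani}. The closest work to ours, and the best result we know for non-convex dual averaging, is that of \citet{liu}. For equally weighted gradients, no momentum and one horizon-free schedule, they prove the rate $O(1/T+\sigma\log T/\sqrt T)$ without bounded iterates. They also give high-probability bounds and study adaptive steps, which we do not. We use their observation that a decaying regularizer produces a helpful term in the squared norm of the iterate. Removing the logarithm uses knowledge of $T$; without it, Proposition~\ref{prop:anytime} extends their rate to momentum. We know of no earlier threshold or lower bound of the kind proved here.

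\paragraph{Schedules and worst-case constructions.} \citet{wj} analyze SGD and SGD+M with step sizes that vary inside a band, and our class of schedules follows that idea. Our Lyapunov function is of the potential plus kinetic energy type used for SGD+M by \citet{defazio}. As in \citet{ds}, we prove a lower bound by prescribing a trajectory and then interpolating a function.

\section{Scheduling dual averaging}

The problem is to minimize a possibly non-convex function $f(x)=\E_\xi[f(x,\xi)]$ over $\R^n$, using independent samples $\xi_k$.

\paragraph{The algorithm.} Given step sizes $\eta_k>0$ and averaging parameters $c_k\in(0,1]$, MDA starts from $z_0=x_0$, sets $\lambda_k=\eta_k\sqrt{k+1}$, and iterates
\begin{equation}\label{eq:mda}
g_k=\nabla f(x_k,\xi_k),\qquad
z_{k+1}=x_0-\frac{1}{\sqrt{k+1}}\sum_{j=0}^k\lambda_jg_j,\qquad
x_{k+1}=(1-c_{k+1})x_k+c_{k+1}z_{k+1}.
\end{equation}

\paragraph{Comparison with SGD+M.} As \citet{jd} observed, the middle update can be written as
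\begin{equation}\label{eq:anchor}
z_{k+1}=z_k-\eta_kg_k-a_k(z_k-x_0),\qquad
a_k=1-\sqrt{\frac{k}{k+1}}=\frac1{k+1+\sqrt{k(k+1)}}.
\end{equation}
Setting $a_k=0$ gives SGD+M in its averaging form. The pull toward $x_0$ does not scale with $\eta_k$. When the step size is small, the pull can drag the iterate up a steep slope. When the step size recovers, the iterate may move out again along a gentle slope. Each cycle can thus increase $f$.

\paragraph{The oscillation index.} We write a schedule as $\eta_k=\bar\eta_k\phi_k$. The \textit{envelope} $\bar\eta_k>0$ is non-decreasing until it reaches its peak $\eta$ and non-increasing afterwards. The \textit{oscillation} $\phi_k$ lies in $[1/\kappa,1]$. Given the smoothness constant $L$, we say that the schedule has \textit{index} $\chi\ge1$ with \textit{slack} $\Lambda\ge0$ if, for some $\tau\in[1/\kappa,1]$,
\begin{equation}\label{eq:index}
\sum_{k=i}^{j-1}\chi_k\le\chi\,(j-i)+\frac{\Lambda}{L\eta}\quad\text{for all }i<j,
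\qquad\text{where }\chi_k=\frac12\Big(\frac{\phi_k}{\tau}+\frac{\tau}{\phi_k}\Big).
\end{equation}

\begin{proposition}\label{prop:index}
Every such schedule has index $(\sqrt\kappa+1/\sqrt\kappa)/2$ with slack $0$. If $\phi$ has period $P$, arithmetic mean $\mathrm{AM}$ and harmonic mean $\mathrm{HM}$, then the schedule has index $\chi=\sqrt{\mathrm{AM}/\mathrm{HM}}$ with slack $\chi L\eta P$.
\end{proposition}
\begin{proof}
For the first claim take $\tau=\kappa^{-1/2}$, so that $\phi_k/\tau\in[\kappa^{-1/2},\kappa^{1/2}]$. For the second take $\tau=\sqrt{\mathrm{AM}\cdot\mathrm{HM}}$. Then $\chi_k$ has mean $\chi$ over a period, and any window can be completed to a whole number of periods by adding at most $P$ terms.
\end{proof}

\section{Convergence analysis}

\begin{assumption}[Objective and oracle]\label{ass:f}
The gradient of $f$ is $L$-Lipschitz and $f(x_0)-\inf f\le\Delta$. For all $x$,
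\[
\E_\xi[\nabla f(x,\xi)]=\nabla f(x),\qquad
\E_\xi\|\nabla f(x,\xi)-\nabla f(x)\|^2\le\sigma^2+\rho\|\nabla f(x)\|^2.
\]
\end{assumption}

\begin{assumption}[Schedules]\label{ass:s}
The parameters are deterministic. The step sizes have the form $\eta_k=\bar\eta_k\phi_k$ above and satisfy \eqref{eq:index}. The sequence $c_k$ is non-decreasing, and $c:=c_1$.
\end{assumption}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:f} and~\ref{ass:s} hold, and let $\theta\in[0,1)$ satisfy $\theta>(\chi-3)/2$. There is a constant $C$, depending only on $(\kappa,\chi,\Lambda,\theta)$, such that if
\begin{equation}\label{eq:step}
L\eta\le1\qquad\text{and}\qquad\Big(\rho+\frac{\kappa-1}{c}\Big)L\eta\le\frac1C,
\end{equation}
then for every $T\ge1$,
\begin{equation}\label{eq:rate}
\frac1T\sum_{k=0}^{T-1}\frac{\eta_k^2}{\eta^2}\,\E\|\nabla f(x_k)\|^2
\le C\left[(1+L\eta T)^\theta\Big(\frac{\Delta}{\eta T}+\frac{L\Delta}{cT}\Big)+L\eta\sigma^2\right].
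\end{equation}
The same bound, multiplied by $1+L\eta/c$, holds with $z_k$ in place of $x_k$. When $\chi<3$ one may take $\theta=0$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. In the setting of \citet{jd} we have $\kappa=1$, $\rho=0$ and $L\eta=L/\sqrt T\le c$. The theorem then bounds the average squared gradient at both $x_k$ and $z_k$ by an absolute constant times $(\Delta+L\sigma^2)/\sqrt T$.

More generally, let $\kappa=1$, $\rho=0$ and $\eta=\min\{1/L,\sqrt{\Delta/(L\sigma^2T)}\}$. Suppose that $\sum_{k<T}\eta_k^2$ is of order $\eta^2T$, as it is for constant steps and for linear warm-up followed by linear or cosine decay. An iterate $\hat x$ drawn with probability proportional to $\eta_k^2$ satisfies
\[
\E\|\nabla f(\hat x)\|^2=O\Big(\frac{L\Delta}{cT}+\sigma\sqrt{\frac{L\Delta}{T}}\Big),
\]
which is minimax optimal for fixed $c$. The same proof covers schedules that do not depend on $T$.

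\begin{proposition}\label{prop:anytime}
Let Assumptions~\ref{ass:f} and~\ref{ass:s} hold with $\kappa=1$, $\eta_k$ non-increasing and $\lambda_k$ non-decreasing. There is an absolute constant $C$ such that, under \eqref{eq:step},
\[
\sum_{k<T}\eta_k\E\|\nabla f(x_k)\|^2\le C\Big[\Big(1+\frac{L\eta}c\Big)\Delta+\eta\sigma^2+L\sigma^2\sum_{k<T}\eta_k^2\Big].
\]
\end{proposition}

With $\eta_k=1/(C(1+\rho)L+\sigma\sqrt{k+1})$, this gives the rate $O(1/T+\sigma\log T/\sqrt T)$ of \citet{liu}, now with momentum. We next show that the exponent $(\chi-3)/2$ in Theorem~\ref{thm:upper} cannot be lowered, whatever the shape of a slow cycle.

\begin{theorem}\label{thm:lower}
Fix $\kappa,\ell\ge1$, $\chi>3$ and $0<\theta<(\chi-3)/2$. There are $\Lambda_0,b>0$, depending only on these numbers, with the following property. Let $L,\Delta,\eta>0$, $c_k=c\in(0,1]$ and $\eta_k=\eta\phi_k$, where $\phi_k\in[1/\kappa,1]$ has period $P$ and
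\[
\frac{\mathrm{AM}}{\mathrm{HM}}\ge\chi^2,\qquad|\phi_{k+1}-\phi_k|\le\frac\ell P,\qquad P\ge\Lambda_0\max\Big\{\frac1{L\eta},\frac1c\Big\}.
\]
\begin{itemize}
\item[(i)] There is $f\colon\R^2\to\R$ satisfying Assumption~\ref{ass:f} with exact gradients, on which $f(x_k)\to\infty$ and
\begin{equation}\label{eq:lower}
\|\nabla f(x_k)\|^2\ge b\,\frac{\Delta}{\eta P}\Big(1+\frac kP\Big)^{\theta-1}\qquad\text{for every }k\ge0.
\end{equation}
\item[(ii)] If $L\eta\le c/16$, then for every $\sigma$ there is a problem on $\R^3$ satisfying Assumption~\ref{ass:f} with $\rho=0$ on which \eqref{eq:lower} holds and, for $k\ge2/(L\eta)$, $\E\|\nabla f(x_k)\|^2$ exceeds its right-hand side by at least $bL\eta\sigma^2$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. To compare the two theorems, take $\rho=0$ and cycles with $\mathrm{AM}/\mathrm{HM}=\chi^2$ and $P=\lceil\Lambda_0/(L\eta)\rceil$. Let $L\eta/c$ be below a small constant and $L\eta T\ge4$. For $3<\chi<5$, the worst-case average squared gradient is then of order
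\[
L\Delta\,(L\eta T)^{(\chi-5)/2}+L\eta\sigma^2,
\]
up to an error in the exponent that is arbitrarily small for large $\Lambda_0$. Minimizing over $\eta$ gives the middle row of the table below. For $\chi>5$ we may take $\theta>1$ in \eqref{eq:lower}, so the gradients tend to infinity.

A cycle that divides its time equally between $1/\kappa$ and $1$, with short ramps, has $\sqrt{\mathrm{AM}/\mathrm{HM}}$ arbitrarily close to $(\sqrt\kappa+1/\sqrt\kappa)/2$. By Proposition~\ref{prop:index}, the exponents are therefore also exact for arbitrary schedules in a band, with this value of $\chi$.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Slow cycles & Arbitrary $\phi_k\in[1/\kappa,1]$ & Tuned rate ($\sigma>0$)\\
\hline
$\mathrm{AM}/\mathrm{HM}<9$ & $\kappa<17+12\sqrt2$ & $T^{-1/2}$\\
$9<\mathrm{AM}/\mathrm{HM}<25$ & $17+12\sqrt2<\kappa<49+20\sqrt6$ & $T^{-(5-\chi)/(7-\chi)}$\\
$\mathrm{AM}/\mathrm{HM}>25$ & $\kappa>49+20\sqrt6$ & divergence\\
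\hline
\end{tabular}
\end{center}

In contrast, SGD+M satisfies \eqref{eq:rate} with $\theta=0$ for every $\chi$ (Appendix~\ref{app:mom}).

\section{Tips for choosing a schedule}
These guidelines concern the worst case.
\begin{itemize}
\item One warm-up followed by one decay, however deep, preserves the guarantee for the sampled iterate. The parameter $c_k$ may be raised at any time, even abruptly.
\item For a cyclic schedule, keep $\mathrm{AM}/\mathrm{HM}$ below $9$. Above this value, Theorem~\ref{thm:lower} applies to long cycles at every peak step size.
\end{itemize}

\section{Conclusion}
MDA attains the optimal non-convex rate without boundedness assumptions, and its implicit regularization costs a polynomial factor once the oscillation index passes $3$. Our upper bounds hold in expectation for a sampled iterate. Their constants are not optimized, and they grow with $\Lambda$ and as $\theta$ approaches $(\chi-3)/2$. The exact behavior at $\chi=3$ and $\chi=5$, and the best dependence on $c$, remain open.

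\appendix

\paragraph{Notation.} We translate so that $x_0=0$, and in Appendices~\ref{app:mom} and~\ref{app:upper} we normalize $\inf f=0$. Put $y_k=z_k-x_k$ and $d_k=x_k-x_{k-1}$, with $d_0=0$. We write
\[
F_k=\E f(x_k),\qquad G_k=\E\|\nabla f(x_k)\|^2,\qquad V_k=\E\|g_k-\nabla f(x_k)\|^2\le\sigma^2+\rho G_k,
\]
and $X_k,Y_k,Z_k,D_k$ for the expected squared norms of $x_k,y_k,z_k,d_k$. All of these are finite, by induction. Let
\[
m_k=\max_{j\le k}\bar\eta_j,\qquad\hat\eta_k=\eta\,\bar\eta_k/m_k\in[\eta_k,\eta],\qquad\tilde\rho=\rho+6(\kappa-1)/c.
\]
Both $1/m_k$ and $\bar\eta_k/m_k$ are non-increasing. We use the standard bounds $|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac L2\|y-x\|^2$ and $\|\nabla f(x_0)\|^2\le2L\Delta$.

\section{A descent inequality with momentum}\label{app:mom}

The next lemma allows any non-increasing sequence $a_k\in[0,1/3]$ in \eqref{eq:anchor}. This includes MDA: the value of $a_0$ has no effect because $z_0=0$, so we redefine $a_0:=a_1<1/3$.

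\begin{lemma}\label{lem:descent}
Let Assumptions~\ref{ass:f} and~\ref{ass:s} hold and let $L\eta\le1$. There are numbers $\Gamma_k\ge0$ with $\Gamma_0\le(1+48L\eta/c)\Delta$ such that
\begin{equation}\label{eq:descent}
\eta_kG_k+cLY_{k+1}\le\Gamma_k-\Gamma_{k+1}+a_k\sqrt{G_kZ_k}+48L\hat\eta_k\eta_k(\sigma^2+\tilde\rho G_k).
\end{equation}
\end{lemma}

\begin{proof}
Write $d=d_{k+1}$ and $\nu=\nu_k:=1/c_{k+1}-1/2\in[1/2,1/c]$. The updates give
\begin{equation}\label{eq:ident}
y_{k+1}=(\nu-\tfrac12)d,\qquad
(\nu+\tfrac12)d=d+y_{k+1}=y_k-a_kz_k-\eta_kg_k.
\end{equation}
Let $Q_k=\E[f(x_k)+\langle\nabla f(x_k),y_k\rangle]$. By smoothness,
\[
f(x_{k+1})+\langle\nabla f(x_{k+1}),y_{k+1}\rangle\le f(x_k)+\langle\nabla f(x_k),d+y_{k+1}\rangle+\tfrac L2\|d\|^2+L\|d\|\|y_{k+1}\|.
\]
Inserting \eqref{eq:ident}, taking expectations and using Cauchy--Schwarz, we get
\begin{equation}\label{eq:Q}
\eta_kG_k\le Q_k-Q_{k+1}+a_k\sqrt{G_kZ_k}+L\nu D_{k+1}.
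\end{equation}

To bound $D_{k+1}$, write \eqref{eq:ident} as $(\nu+\frac12)d=(1-a_k)y_k-a_kx_k-\eta_kg_k$ and take the inner product with $\nu d$. We have $\nu(1-a_k)\langle y_k,d\rangle\le\frac12\|y_k\|^2+\frac{\nu^2}2\|d\|^2$ and
\[
\nu(\nu+\tfrac12)-\tfrac12\nu^2-\tfrac12(\nu-\tfrac12)^2=\nu-\tfrac18\ge\tfrac34\nu.
\]
Therefore
\[
\tfrac34\nu D_{k+1}\le\tfrac12(Y_k-Y_{k+1})-\nu\,\E\langle a_kx_k+\eta_kg_k,d\rangle.
\]
The last term splits into three parts:
\begin{align*}
-a_k\E\langle x_k,d\rangle&\le\tfrac12a_k(X_k-X_{k+1})+\tfrac16D_{k+1},\\
-\eta_k\E\langle g_k-\nabla f(x_k),d\rangle&=c_{k+1}\eta_k^2V_k,\\
-\eta_k\E\langle\nabla f(x_k),d\rangle&\le\bar\eta_k(F_k-F_{k+1})+(\tfrac12+\tfrac1{24})D_{k+1}+6(\bar\eta_k-\eta_k)^2G_k.
\end{align*}
In the third line we wrote $\eta_k=\bar\eta_k-(\bar\eta_k-\eta_k)$, then applied smoothness with $L\bar\eta_k\le1$ to the first piece and Young's inequality to the second. Since $\nu c_{k+1}\le1$ and $(\bar\eta_k-\eta_k)^2\le(\kappa-1)\bar\eta_k\eta_k$,
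\[
\tfrac{\nu}{24}D_{k+1}\le\tfrac12(Y_k-Y_{k+1})+\nu\bar\eta_k(F_k-F_{k+1})+\tfrac12\nu a_k(X_k-X_{k+1})+\bar\eta_k\eta_k(\sigma^2+\tilde\rho G_k).
\]
Multiply this by $48L\eta/m_k\ge48L$, add it to \eqref{eq:Q}, and set
\[
\Gamma_k=Q_k+\frac{24L\eta}{m_k}\big(Y_k+2\nu_k\bar\eta_kF_k+\nu_ka_kX_k\big).
\]
The coefficients of the non-negative quantities $Y_k,F_k,X_k$ are non-increasing, and $\nu D_{k+1}\ge cY_{k+1}$. This gives \eqref{eq:descent}. Finally, $Q_k\ge\E f(z_k)-\frac L2Y_k$ shows that $\Gamma_k\ge0$, and $\Gamma_0=(1+48L\eta\nu_0)F_0$.
\end{proof}

For SGD+M we have $a_k=0$. If $48L\eta\tilde\rho\le1/2$, summing \eqref{eq:descent} gives $\sum_{k<T}\eta_kG_k\le2\Gamma_0+96L\eta^2\sigma^2T$. This implies \eqref{eq:rate} with $\theta=0$.

\section{Upper bounds for MDA}\label{app:upper}

\subsection{A weighted bound}

Fix $\theta\in[-1/2,1)$ with $\delta:=3+2\theta-\chi>0$, and put $\varepsilon_0=\delta/(3(1+\kappa+\delta))$. We take $C\ge288/\varepsilon_0$ in \eqref{eq:step}, so that
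\begin{equation}\label{eq:small}
48L\eta\tilde\rho\le\varepsilon_0,\qquad\rho L\eta\le1.
\end{equation}
Let $k_0=\lceil M/(L\eta)\rceil$, where $M\ge1$ is chosen below and depends only on $(\kappa,\chi,\Lambda,\theta)$. Constants in $O(\cdot)$ depend on these four numbers but not on $M$. Constants in $\lesssim$ may also depend on $M$. For $k\ge1$ let $\mu_k=\max_{j<k}\lambda_j^2/k$, so that $\mu_k\le m_k^2\le\eta^2$.

Consider non-increasing weights $A_k>0$ with $A_0=1$, such that $w_k=A_k/\bar\eta_k$ satisfies
\begin{equation}\label{eq:weights}
k^\theta w_k\text{ is non-increasing for }k\ge k_0,\qquad w_{k_0}\mu_{k_0}\le2\eta.
\end{equation}
We will prove that, for every $T$,
\begin{equation}\label{eq:master}
\sum_{k<T}A_k(\eta_kG_k+cLY_{k+1})\lesssim\Big(1+\frac{L\eta}c\Big)\Delta+\eta\sigma^2+L\sigma^2\sum_{k<T}A_k\eta_k\hat\eta_k.
\end{equation}

\paragraph{Bound on the regularization term.} This step is a weighted inequality of Hardy type, and it is where the threshold arises. Define
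\[
U_k=\sup_{j\ge k}\sum_{i=k}^{j-1}(\chi_i-\chi),\qquad
B_k=\frac{w_k}{4\tau k}\exp\Big(\frac{U_k}{2k}\Big)\qquad(k\ge k_0).
\]
By \eqref{eq:index}, $0\le U_k/(2k)\le\Lambda/(2M)$. By definition $U_k\ge U_{k+1}+\chi_k-\chi$, so $U_{k+1}/(k+1)-U_k/k\le(\chi-\chi_k)/k$. Using \eqref{eq:weights}, $k\ge M$ and $1\le\chi_k\le\kappa$, we obtain
\[
\frac k{k+1}\frac{B_{k+1}}{B_k}\le\Big(1+\frac1k\Big)^{-2-\theta}\exp\Big(\frac{\chi-\chi_k}{2k}\Big)=1-\frac{1+\chi_k+\delta+O(1/M)}{2k}.
\]
We also have $B_k\ge w_k/(4\tau k)$ and $B_{k+1}\le(1+O(1/M))\,w_k/(4\tau k)$. Squaring \eqref{eq:anchor} gives
\[
Z_{k+1}\le\tfrac k{k+1}Z_k+2\eta_k\sqrt{G_kZ_k}+\eta_k^2(G_k+V_k).
\]
Put $\zeta=\sqrt{Z_k}/(2k)$ and recall that $a_k\le1/(2k)$. For large $M$, these estimates yield
\begin{align*}
&A_ka_k\sqrt{G_kZ_k}+B_{k+1}Z_{k+1}-B_kZ_k\\
&\quad\le w_k\Big[\big(1+O(\tfrac1M)\big)\Big(\bar\eta_k+\frac{\eta_k}\tau\Big)\sqrt{G_k}\,\zeta-\frac{1+\chi_k+\delta-O(1/M)}{2\tau}\,\zeta^2\Big]+O(\tfrac1k)A_k\eta_k(G_k+V_k).
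\end{align*}
Maximize over $\zeta$ and use the identity $\tau(\bar\eta_k+\eta_k/\tau)^2=2\bar\eta_k\eta_k(1+\chi_k)$. The first term on the right is then at most
\[
\Big(\frac{1+\chi_k}{1+\chi_k+\delta}+O(\tfrac1M)\Big)A_k\eta_kG_k\le\big(1-3\varepsilon_0+O(\tfrac1M)\big)A_k\eta_kG_k.
\]
By \eqref{eq:small}, $(1+\rho)/k\le2/M$. We can therefore fix $M$ so that, for all $k\ge k_0$,
\begin{equation}\label{eq:hardy}
A_ka_k\sqrt{G_kZ_k}\le B_kZ_k-B_{k+1}Z_{k+1}+(1-2\varepsilon_0)A_k\eta_kG_k+O(\tfrac1k)A_k\eta_k\sigma^2.
\end{equation}

\paragraph{Bound on the first $k_0$ iterations.} Let $H=L\Delta+L\eta\sigma^2$ and $1\le k\le k_0$. Note that $L\eta k_0\le M+1$ and $\rho\le k_0$. Split each $g_j$ in \eqref{eq:mda} into gradient and noise. Cauchy--Schwarz and the orthogonality of the noise terms give
\[
Z_k\le2\mu_k\sum_{j<k}(kG_j+V_j)\le2\mu_kS_k,\qquad S_k:=2k_0\sum_{j<k}G_j+k\sigma^2.
\]
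The point $x_k$ is a convex combination of $z_0,\dots,z_k$ and $S_k$ is non-decreasing, so $X_k\le2\eta^2S_k$. Hence
\[
G_k\le4L\Delta+2L^2X_k\le4(M+1)H+\frac{8(M+1)^2}{k_0}\sum_{j<k}G_j.
\]
The discrete Gr\"onwall inequality gives $G_k\lesssim H$. Since $\sigma^2\le k_0H$, it follows that
\begin{equation}\label{eq:early}
G_k\lesssim H,\qquad Z_k\lesssim\mu_kkk_0H,\qquad\E\|\nabla f(z_k)\|^2\le4L\Delta+2L^2Z_k\lesssim H.
\end{equation}
Using $Z_0=0$, $\sum_{1\le k<k_0}k^{-1/2}\le2\sqrt{k_0}$ and the second part of \eqref{eq:weights}, we conclude that
\begin{equation}\label{eq:initial}
\sum_{k<k_0}a_k\sqrt{G_kZ_k}+B_{k_0}Z_{k_0}\lesssim\eta k_0H\lesssim\Delta+\eta\sigma^2.
\end{equation}

\paragraph{Summation.} Multiply \eqref{eq:descent} by $A_k$ and sum over $k<T$. We have $\sum_kA_k(\Gamma_k-\Gamma_{k+1})\le\Gamma_0$, because $A_k$ is non-increasing and $\Gamma_k\ge0$. Bound the regularization terms by \eqref{eq:hardy} and \eqref{eq:initial}. By \eqref{eq:small}, at least $\varepsilon_0A_k\eta_kG_k$ remains on the left. It is left to bound $\sigma^2\sum_{k_0\le k<T}A_k\eta_k/k$, for which we use
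\[
\frac{\eta_k}k\le L\eta_k\hat\eta_k+\frac1{Lk^2},\qquad\sum_{k\ge k_0}\frac1{Lk^2}\le\frac2{Lk_0}\le2\eta.
\]
This proves \eqref{eq:master}.

\subsection{Proof of Theorem~\ref{thm:upper}}

If $T\le k_0$, both claims follow from \eqref{eq:early}, $G_0\le2L\Delta$ and $L\le(M+1)/(\eta T)$. Let $T>k_0$. Set $\omega_k=1$ for $k\le k_0$ and $\omega_k=(k_0/k)^\theta$ afterwards, and take $A_k=\omega_k\bar\eta_k/m_k$. These weights are non-increasing, and $w_k=\omega_k/m_k$ satisfies \eqref{eq:weights}.

For $k<T$ we have $A_k\eta_k\ge\omega_T\eta_k^2/\eta$. Since $L\eta k_0\ge1$ and $\theta<1$,
\[
\eta\sigma^2+L\sigma^2\sum_{k<T}A_k\eta_k\hat\eta_k\le2L\eta^2\sigma^2\sum_{k<T}\omega_k\le\frac4{1-\theta}L\eta^2\sigma^2T\omega_T.
\]
Dividing \eqref{eq:master} by $\eta T\omega_T$ and using $1/\omega_T\le(L\eta T)^\theta$ gives \eqref{eq:rate}.

For $z_k$, use $\E\|\nabla f(z_k)\|^2\le2G_k+2L^2Y_k$. As $Y_0=0$ and $A_k$ is non-increasing,
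\[
\sum_{k<T}A_k\eta_kL^2Y_k\le\frac{L\eta}c\sum_{k<T}A_k\,cLY_{k+1},
\]
and \eqref{eq:master} bounds the last sum as well. \qed

\subsection{Proof of Proposition~\ref{prop:anytime}}

Take $\chi=1$, $\Lambda=0$, $\theta=-1/2$ and $A_k=1$. Then $\hat\eta_k=\eta_k$, and $k^\theta w_k=\sqrt{1+1/k}/\lambda_k$ is non-increasing. Also $w_{k_0}\mu_{k_0}\le\lambda_{k_0}^2/(k_0\eta_{k_0})\le2\eta$. So \eqref{eq:weights} holds, and \eqref{eq:master} gives the claim. \qed

\section{Lower bound for MDA}\label{app:lower}

\subsection{Notations and tools}

We use the following extension theorem.

\begin{lemma}[\citealp{alm}, Theorem 3.4]\label{lem:ext}
Let $x_k\in\R^n$ be distinct points, and let $f_k\in\R$ and $g_k\in\R^n$ satisfy, for all $i,j$,
\[
f_j-f_i-\tfrac12\langle g_i+g_j,x_j-x_i\rangle\le\tfrac L4\|x_j-x_i\|^2-\tfrac1{4L}\|g_j-g_i\|^2.
\]
Put $h(x)=\inf_k\{f_k+\langle g_k,x-x_k\rangle+\frac L2\|x-x_k\|^2\}$, and let $\mathrm{conv}$ denote the convex envelope. Then $f=\mathrm{conv}(h+\frac L2\|\cdot\|^2)-\frac L2\|\cdot\|^2$ has an $L$-Lipschitz gradient, $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$.
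\end{lemma}

Any constant lower bound on $h$ is also a lower bound on $f$, because a constant plus $\frac L2\|\cdot\|^2$ is convex. Thus
\begin{equation}\label{eq:inf}
\inf f\ge\inf_k\big\{f_k-\|g_k\|^2/(2L)\big\}.
\end{equation}

In this appendix, constants in $O(\cdot)$ depend only on $(\kappa,\ell,\chi,\theta)$, and $\Lambda_0$ is taken large in terms of these numbers. For a $P$-periodic sequence $p$, let $[p]$ be its mean over a period. If $q_j\ge0$ is monotone, summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{j<k}q_jp_j=[p]\sum_{j<k}q_j+O\big(P\max_j\|p_j\|\max_{j\le k}q_j\big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Choosing the gradients.} Let $\chi_*=\sqrt{[\phi][1/\phi]}\ge\chi$, $\tau=\sqrt{[\phi]/[1/\phi]}\in[1/\kappa,1]$ and $\psi_k=1+\tau/\phi_k$. Then
\[
[\psi]=1+\chi_*,\qquad[\phi\psi]=\tau(1+\chi_*),\qquad[\phi\psi^2]=2\tau(1+\chi_*).
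\]
Put $W=\frac{\chi-3-2\theta}{\kappa(2+\theta)}>0$ and $\varepsilon=\sqrt{W/\kappa}$, and define
\[
v_k=(\psi_k,\ \varepsilon/\phi_k)\in\R^2,\qquad u=\frac{[\phi v]}{2+\theta},\qquad p_k=\langle v_k,u-\phi_kv_k\rangle.
\]
The first coordinate will make $f$ increase, and the second will keep the trajectory from revisiting a point. The identities above give
\begin{equation}\label{eq:gain}
[p]\ge\tau(1+\chi_*)\frac{\chi_*-3-2\theta}{2+\theta}-\kappa\varepsilon^2\ge W.
\end{equation}
Let $t_k=1+k/P$, $\gamma_k=t_k^{(\theta-1)/2}$ and $k_1=\lceil1/c\rceil\le2P/\Lambda_0$. Define
\[
g_k=-\gamma_kv_k\quad(k\ge k_1),\qquad g_k=g_{k_1}\quad(k<k_1).
\]
Let $x_k,z_k$ be the points that \eqref{eq:mda} produces from these vectors, and put $e_k=z_{k+1}-z_k$. Set $f_0=0$ and $f_{k+1}=f_k+\langle g_k,d_{k+1}\rangle$.

Superscripts denote coordinates. In one step, $\phi_k$ and $\gamma_k$ change by a factor $1+O(1/P)$. So for large $\Lambda_0$ and all $k$,
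\begin{equation}\label{eq:g}
\tfrac12\gamma_k\le\|g_k\|=O(\gamma_k),\qquad\|g_{k+1}-g_k\|=O(\gamma_k/P),\qquad0.9\,\varepsilon\gamma_k\le-\phi_kg_k^{(2)}\le1.1\,\varepsilon\gamma_k.
\end{equation}

\paragraph{Interpolating the trajectory.} The sequence
\[
q_j:=\sqrt{j+1}\,\gamma_j=\sqrt P\,t_j^{\theta/2}\sqrt{(j+1)/(j+P)}
\]
is increasing. Hence $a_kk^{-1/2}\sum_{j<k}q_j\le a_k\sqrt{k(k+1)}\,\gamma_k\le\gamma_k/2$ for $k\ge1$. Since $e_k=-\eta\phi_kg_k-a_kz_k$, we obtain from \eqref{eq:mda} and \eqref{eq:g} that
\[
\|e_k\|=O(\eta\gamma_k),\qquad e_k^{(2)}\ge(0.9-0.55)\,\varepsilon\eta\gamma_k\ge\varepsilon\eta\gamma_k/3.
\]
The averaging step gives $d_{k+1}=(1-c)d_k+ce_k=\sum_{i=0}^kc(1-c)^ie_{k-i}$. It follows that $d_{k+1}^{(2)}>0$ and $\|d_{k+1}\|=O(d_{k+1}^{(2)})$. In particular, the points $x_k$ are distinct.

For large $\Lambda_0$ we have $e^{-ci/2}\le\gamma_{k-i}/\gamma_k\le e^{ci/2}$, because $1/P\le c/\Lambda_0$. Since $\sum_{i\ge0}ce^{-ci/2}\le3$, this gives $\|d_{k+1}\|=O(\eta\gamma_k)$. For $k\ge k_1$, the terms with $i<k_1$ have total weight at least $1-1/e$ and satisfy $\gamma_{k-i}\ge e^{-1/2}\gamma_k$. So $d_{k+1}^{(2)}\ge\varepsilon\eta\gamma_k/9$ for these $k$. For $k<k_1$ we have $g_{k+1}=g_k$. In both cases,
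\[
\|g_{k+1}-g_k\|\le O\big(1/(\eta P)\big)\,d_{k+1}^{(2)}\le O(L/\Lambda_0)\,d_{k+1}^{(2)}.
\]
For $i<j$ we have $\sum_{k=i}^{j-1}d_{k+1}^{(2)}\le\|x_j-x_i\|$, and therefore
\[
\sum_{k=i}^{j-1}\|d_{k+1}\|=O(\|x_j-x_i\|),\qquad\sum_{k=i}^{j-1}\|g_{k+1}-g_k\|\le O(L/\Lambda_0)\|x_j-x_i\|.
\]
For large $\Lambda_0$ this yields $\|g_j-g_i\|\le\frac L8\|x_j-x_i\|$ and
\[
\big|f_j-f_i-\tfrac12\langle g_i+g_j,x_j-x_i\rangle\big|=\Big|\sum_{k=i}^{j-1}\big\langle g_k-\tfrac12(g_i+g_j),d_{k+1}\big\rangle\Big|\le\tfrac L8\|x_j-x_i\|^2.
\]
Lemma~\ref{lem:ext} now provides a function $f$ with an $L$-Lipschitz gradient. By induction, MDA on $f$ follows the prescribed trajectory.

\paragraph{Growth of the function values.} We must show that $f$ is bounded below. We have $q_j=\sqrt P\,t_j^{\theta/2}(1+O(1/t_j))$ and $\theta>0$. By \eqref{eq:abel} and comparison with an integral,
\[
-\sum_{j<k}\sqrt{j+1}\,\phi_jg_j=[\phi v]\sum_{j<k}q_j+O(Pq_k)=P^{3/2}t_k^{1+\theta/2}\big(2u+O(1/t_k)\big).
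\]
The error $O(Pq_k)$ includes the $k_1\le P$ modified terms. For $k\ge P$ we have $a_k/\sqrt k=\frac12(Pt_k)^{-3/2}(1+O(1/t_k))$, so $a_kz_k=\eta\gamma_k(u+O(1/t_k))$. Consequently
\[
\langle g_k,e_k\rangle=\eta\,t_k^{\theta-1}\big(p_k+O(1/t_k)\big).
\]
This also holds for $k<P$, where $t_k\le2$ and $\langle g_k,e_k\rangle=O(\eta)$. Let $\theta'=\max\{\theta/2,\theta-1\}<\theta$. Summing with \eqref{eq:abel} and \eqref{eq:gain} gives
\[
\sum_{j<k}\langle g_j,e_j\rangle\ge\eta P\Big(\frac W\theta t_k^\theta-O(t_k^{\theta'})\Big).
\]
Since $e_j-d_{j+1}=(1/c-1)(d_{j+1}-d_j)$, another summation by parts gives
\[
\sum_{j<k}\langle g_j,e_j\rangle-f_k=\Big(\frac1c-1\Big)\Big(\langle g_k,d_k\rangle-\sum_{j<k}\langle g_{j+1}-g_j,d_{j+1}\rangle\Big)=O\Big(\frac{\eta t_k^\theta}c\Big).
\]
Also $\|g_k\|^2/(2L)=O(t_k^\theta/L)$. Both $\eta/c$ and $1/L$ are at most $\eta P/\Lambda_0$. So for large $\Lambda_0$ there is a constant $K>0$, depending only on $(\kappa,\ell,\chi,\theta)$, such that
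\[
f_k-\frac{\|g_k\|^2}{2L}\ge\eta P\Big(\frac W{2\theta}t_k^\theta-K\Big)\qquad\text{for all }k.
\]
Hence $f(x_k)\to\infty$, and \eqref{eq:inf} gives $f(x_0)-\inf f\le K\eta P$.

Replace $f$ by $r^2f(\cdot/r)$ with $r^2=\Delta/(K\eta P)$. This preserves $L$, makes the initial gap at most $\Delta$, and multiplies all iterates and gradients by $r$. The first inequality in \eqref{eq:g} now proves (i) for any $b\le1/(4K)$.

\paragraph{Adding noise.} Add a third coordinate that starts at $0$, with objective $\frac L2(x^{(3)})^2$ and independent gradient noise $\xi_j=\pm\sigma$ with equal probabilities. The first two coordinates are unaffected. By linearity, $x_k^{(3)}=-\sum_{j<k}h_{k,j}\eta_j\xi_j$, where $h_{k,j}$ is the response of $x_k$ to a unit change in $z_{j+1}$. This response starts from $x_j=0$, $z_{j+1}=1$, and for $i>j$ it obeys
\[
x_i=(1-c)x_{i-1}+cz_i,\qquad z_{i+1}=(1-a_i)z_i-L\eta_ix_i.
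\]
Let $j\ge1/(L\eta)$, so that $a_i\le L\eta$. While $x_i,z_i\in[0,1]$, we have $z_i-2L\eta\le z_{i+1}\le z_i$. By induction, $z_i\in[1/2,1]$ for $j<i\le j+1/(4L\eta)$. Thus
\[
h_{k,j}\ge\tfrac12\big(1-(1-c)^{k-j}\big)\ge\tfrac14\qquad\text{whenever }1/c\le k-j\le1/(4L\eta).
\]
If $k\ge2/(L\eta)$ and $L\eta\le c/16$, at least $1/(8L\eta)$ indices $j$ lie in this range, and all of them satisfy $j\ge1/(L\eta)$. Therefore
\[
\E\big(Lx_k^{(3)}\big)^2=L^2\sigma^2\sum_{j<k}h_{k,j}^2\eta_j^2\ge\frac{L\eta\sigma^2}{128\kappa^2}.
\]
This proves (ii) with $b=\min\{1/(4K),1/(128\kappa^2)\}$. \qed

\end{document}
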